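# The strength of valid inequalities for the tree knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far a compact system of valid inequalities in the original variables can strengthen the LP-relaxation of the precedence constrained knapsack problem on a tree. Strength is measured by the worst-case integrality gap over nonnegative objective functions, which is of order $n$ for the plain relaxation with $n$ items. We give at most $n^2$ explicit inequalities that reduce the gap to $(1+o(1))\ln n/\ln\ln n$ on rooted trees, and to $O(\log n/\log\log n)$ on arbitrarily oriented forests, for all weights. This is optimal: for fixed $0<\delta<1$, there are rooted trees on which any $2^{n^\delta}$ inequalities leave a gap of at least $(1-\delta-o(1))\ln n/\ln\ln n$. Sequential lifting of knapsack inequalities falls far short of this bound. All facets obtained by lifting a nontrivial facet of an ordinary knapsack restriction, in any order, can together leave a gap of $\Omega(n/\log n)$ on oriented trees and $\Omega(n^{1/9})$ on rooted trees.

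## 1. Introduction

An instance of the precedence constrained knapsack problem (PCKP) consists of items $V=\{1,\dots,n\}$ with positive integer weights $a_i$ and values $c_i$, an integer capacity $b$, and a directed graph $D=(V,A)$. It is formulated as

$$\max\ \sum_{i\in V}c_ix_i \tag{1}$$
$$\text{s.t.}\quad \sum_{i\in V}a_ix_i\le b \tag{2}$$
$$x_i\ge x_j\qquad (i,j)\in A \tag{3}$$
$$x_i\in\{0,1\}\qquad i\in V. \tag{4}$$

When $D$ is a tree, one speaks of the tree knapsack problem. It occurs in tree partitioning and in the design of local access networks, and can be solved in pseudopolynomial time (see Johnson and Niemi [10]). Its LP-relaxation is nevertheless poor. For the ordinary knapsack problem the LP-value is at most twice the optimum, whereas on trees the ratio can be of order $n$.

The usual remedy is to generalize and lift knapsack inequalities. Boyd [4] introduces $K$-covers and $(1,k)$-configurations for PCKP, and Park and Park [14] lift induced covers. Aghezzaf, Magnanti and Wolsey [1] study rooted trees with unit weights. Van de Leensel, van Hoesel and van de Klundert [11] identify the lifting orders that produce facets. They show that lifting is strongly NP-hard in general, but polynomial on trees as long as the coefficients are polynomially bounded. In their experiments these facets close a large part of the gap, and they point to more general lifting orders as a source of further inequalities. Later work treats clique inequalities (Boland et al. [3]) and separation (Espinoza, Goycoolea and Moreno [6]).

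We are not aware of a worst-case analysis of any of these classes. The closest results concern the ordinary knapsack problem. There, Faenza and Sanità [7] show that polynomially many inequalities in the original variables cannot bring the gap arbitrarily close to 1, although Bienstock [2] achieves this with additional variables.

In this paper we settle the worst-case question for trees and nonnegative values. Section 3 presents at most $n^2$ inequalities that reduce the gap to $(1+o(1))\ln n/\ln\ln n$ on rooted trees, and to a constant multiple of this on every oriented forest. Section 4 shows that no system of polynomial size in the original variables does better, even in the leading constant for rooted trees.

Section 5 turns to sequential lifting. We allow any nontrivial facet of an ordinary knapsack restriction as the starting inequality, and any lifting order. The resulting facets can leave a gap of $\Omega(n/\log n)$ on oriented trees and $\Omega(n^{1/9})$ on rooted trees. For minimal induced covers lifted in the orders used in the experiments of [11], the gap can be $\Omega(n/\log^2 n)$ on rooted trees. Section 6 lists some open questions.

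## 2. Notation

Arcs implied by transitivity are omitted from $D$. We call $D$ an *oriented forest* (tree) if its underlying undirected graph is a forest (tree). It is a *rooted tree* if, in addition, all arcs point away from one item.

Let $T(i)$ be the set of items from which $i$ can be reached, and $U(i)$ the set of items that can be reached from $i$. Both sets contain $i$. For $W\subseteq V$, put $T(W)=\bigcup_{i\in W}T(i)$ and $a(W)=\sum_{i\in W}a_i$, and similarly for other vectors. A set $S$ is *closed* if $T(S)=S$, and *feasible* if moreover $a(S)\le b$. The set of characteristic vectors of feasible sets is $X$.

**Assumption 1.** *$D$ is an oriented forest.*

**Assumption 2.** *$a(T(i))\le b$ for all $i\in V$.*

The second assumption only removes items that occur in no solution. Define

$$d_i=a(T(i)),\qquad r_i=b+\tfrac12-d_i,\qquad \ell_{ij}=d_j-d_i=r_i-r_j\quad\text{for }(i,j)\in A.$$

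We call $r_i$ the *residual* of $i$, and $\ell_{ij}$ the *length* of $(i,j)$. The term $\frac12$ keeps residuals positive. Since weights are integral, a closed set of weight at most $b+\frac12$ is feasible.

Let $z(c)$ be the optimal value of (1)–(4). The *gap* of a polyhedron $Q\supseteq X$ is

$$\sup_{c\ge0,\ c\ne0}\ \frac{\sup\{cx\mid x\in Q\}}{z(c)}.$$

The *LP-relaxation* consists of (2), (3) and $0\le x\le 1$. Its gap is at most $n$, because $z(c)\ge\max_i c_i$.

**Lemma 1.** *$U(h)$ induces a tree rooted at $h$. If $Z$ is a subtree of it that contains $h$, and $\ell(Z)$ is the total length of its arcs, then $a(T(Z))=d_h+\ell(Z)$.*

*Proof.* The first statement holds because directed paths in a forest are unique. Deleting the arcs of $Z$ leaves its nodes in different components of $D$. The set $T(h)$ lies in the component of $h$. For each arc $(i,j)$ of $Z$, the set $T(j)\setminus T(i)$ has weight $\ell_{ij}$ and lies in the component of $j$. These sets partition $T(Z)$. □

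## 3. A compact system of valid inequalities

Subsection 3.1 defines the inequalities. Subsection 3.2 analyzes them on rooted trees, and Subsection 3.3 extends the analysis to arbitrary orientations. Subsection 3.4 gives an example.

### 3.1. Capacity and conflict inequalities

**Definition 1.** For $h\in V$, define the linear functions

$$m_h(x)=\frac1{r_h}\sum_{(i,j)\in A:\ i\in U(h)}\ell_{ij}x_j,\qquad q_h(x)=m_h(x)-\sum_{j:(h,j)\in A}m_j(x).$$

The *capacity inequalities* are

$$m_h(x)\le x_h\qquad h\in V. \tag{5}$$

The *conflict inequalities* are

$$x_j+\sum_{t\in U(h)\setminus U(j):\ r_t<\ell_{ij}}q_t(x)\le x_h\qquad h\in V,\ (i,j)\in A,\ i\in U(h). \tag{6}$$

There are at most $n^2$ of these inequalities, and their coefficients can be computed in polynomial time.

Inequality (5) results from conditioning the knapsack constraint on $x_h=1$, a standard device (see Sherali and Adams [15]). Inequality (6) is related in spirit to the weight inequalities of Weismantel [16]. The observation on which our analysis rests is that (5) turns $m(x)$ into a flow on each tree $U(h)$, of which an amount $q_t(x)$ ends at $t$.

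To see this, note that $r_hm_h=\sum_{j:(h,j)\in A}(\ell_{hj}x_j+r_jm_j)$ and $r_j=r_h-\ell_{hj}$. Hence

$$q_h=\sum_{j:(h,j)\in A}\frac{\ell_{hj}}{r_h}(x_j-m_j),\qquad \sum_{t\in U(h)}q_t=m_h, \tag{7}$$

where the second identity is a telescoping sum. In particular, (5) implies $q\ge0$.

**Proposition 1.** *Inequalities (5) and (6) are valid for $X$.*

*Proof.* Let $x\in X$. If $x_h=0$, then $x$ vanishes on $U(h)$, so $m_h=q_h=0$. If $x_h=1$, Lemma 1 gives $m_h\le1$. This proves (5).

If $x_j=0$, the left-hand side of (6) is at most $m_h\le x_h$ by (7). Suppose $x_j=1$, so that $x_h=1$. If $x_t=1$ for some $t\in U(h)\setminus U(j)$, then Lemma 1 gives $d_t+\ell_{ij}\le b$, and $t$ does not occur in the sum. Every $t$ that does occur therefore has $x_t=0$, and hence $q_t=0$. □

### 3.2. Rooted trees

We first represent a fractional point by a random subtree with a distinguished path. The subtree is built from the root down, as in the rounding of Garg, Konjevod and Ravi [9], but its choices are correlated with the end of the path.

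For a subtree $S$ of $U(o)$ containing $o$, and a node $t\in S$, call the path from $o$ to $t$ the *spine*. The other arcs of $S$ are *side arcs*. Put

$$\psi(S,t)=\sum_{\text{side arcs }(i,j)}\frac{\ell_{ij}}{r_i}.$$

**Lemma 2.** *Let $o\in V$, and let $x\ge0$ satisfy (3), (5) and $x_o=1$. There is a random pair $(S,t)$ as above such that*

- (i) $\Pr[j\in S]=x_j$ *for all* $j\in U(o)$;
- (ii) $\mathbb E\,\psi(S,t)\le1$;
- (iii) *if $x$ also satisfies (6), every side arc has length at most $r_t$.*

*Proof.* We use the probability space $[0,1)$. All events below are finite unions of half-open intervals, so nonempty events have positive measure.

Give each $k\in U(o)\setminus\{o\}$ an interval of measure $q_k$, and give $o$ one of measure $q_o+1-m_o$. By (5) and (7), these measures are nonnegative and sum to 1. Arrange the intervals from left to right in order of nonincreasing residual. Let $t$ be the owner of the sample point. The event $G_j=\{t\in U(j)\}$ has measure $m_j$ for $j\neq o$.

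Put $E_o=G_o=[0,1)$. Given $E_i\supseteq G_i$ and an arc $(i,j)$, let $E_j$ consist of $G_j$ and the leftmost part of $E_i\setminus G_j$ of measure $x_j-m_j$. This is possible because $m_j\le x_j\le x_i$. Let $S$ contain $j$ exactly when $E_j$ occurs. Then $S$ is a subtree containing the spine, and (i) holds.

The arc $(i,j)$ is a side arc exactly on $E_j\setminus G_j$, an event of measure $x_j-m_j$. By (7),

$$\mathbb E\,\psi=\sum_{i\in U(o)}q_i=m_o\le1.$$

For (iii), fix an arc $(i,j)$. The event $J=\{r_t\ge\ell_{ij}\}$ is an initial interval of $[0,1)$. Suppose that $E_j\setminus G_j\not\subseteq J$. Let $h$ be the last node on the path from $o$ to $j$ with $E_h\setminus G_h\subseteq J$. The node $o$ qualifies and $j$ does not, so $h$ exists and $i\in U(h)$.

For each arc $(k',k)$ on the path from $h$ to $j$, the leftmost part chosen for $k$ extends beyond $J$. Hence $E_k\supseteq E_{k'}\cap J$, and so $E_j\supseteq E_h\cap J$. Since $E_h\setminus J\subseteq G_h$, the event

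$$N=(G_h\setminus G_j)\setminus J$$

contains $E_h\setminus E_j$. It also contains $(E_j\setminus G_j)\setminus J$, which is nonempty and disjoint from $E_h\setminus E_j$. Thus the measure of $N$ exceeds $x_h-x_j$.

As $r_o>\ell_{ij}$, the interval of $o$ lies in $J$. The measure of $N$ is therefore exactly the sum in (6), a contradiction. □

The subtree $S$ need not be feasible. We cover it by splitting a tour, a technique familiar from vehicle routing (see Frederickson, Hecht and Kim [8]).

**Lemma 3.** *Let $\Lambda>1$. Let $M=2b+1$, or let $M=n$ and assume that all side arcs of $(S,t)$ have length at most $r_t$. Then $S$ is contained in a union of at most*

$$1+\lceil\log_\Lambda M\rceil+2\Lambda\,\psi(S,t)$$

*feasible sets.*

*Proof.* Walk along the spine from $o$ to $t$. At each spine node, make a depth-first tour of the side arcs attached there before moving on. Charge $\ell_{ij}/r_i$ for each traversal of a side arc $(i,j)$. The total charge is $2\psi$.

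We delete two kinds of steps from the walk.

- Scan the walk while accumulating charge. Whenever a step takes the accumulated charge above $1/\Lambda$, delete that step and restart the count. This deletes at most $2\Lambda\psi$ steps.
- For $k=1,\dots,\lceil\log_\Lambda M\rceil$, delete the spine arc $(i,j)$ with $r_i\ge\Lambda^kr_t>r_j$, if there is one.

The remaining subwalks, some of which may be single nodes, visit all of $S$. Their number is within the stated bound. Let $Z$ be the subtree visited by one of them. It suffices to show that $T(Z)$ is feasible.

Let $y$ be the root of $Z$, and let $\lambda$ be the total length of the side arcs in $Z$. All residuals in $Z$ are at most $r_y$, so $\lambda\le r_y/\Lambda$. If $Z$ has no spine arc, then $a(T(Z))=d_y+\lambda\le b+\frac12$.

Otherwise $y$ is on the spine. Let $s$ be the last spine node in $Z$. By Lemma 1, $a(T(Z))=d_s+\lambda$, so we need $\lambda\le r_s$. We have $\lambda\le Mr_t$. For $M=n$ this follows from the assumption, and for $M=2b+1$ from $\lambda\le b+\frac12$ and $r_t\ge\frac12$. We are therefore done if $r_s\ge Mr_t$.

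In the remaining case, $\Lambda^{k-1}r_t\le r_s<\Lambda^kr_t$ for one of the values $k$ above. No spine arc between $y$ and $s$ was deleted, so $r_y<\Lambda^kr_t\le\Lambda r_s$. Hence $\lambda\le r_y/\Lambda\le r_s$. □

Define

$$g(M)=\inf_{\Lambda>1}\big(1+\lceil\log_\Lambda M\rceil+2\Lambda\big).$$

The choice $\Lambda=\ln M/(\ln\ln M)^2$ shows that $g(M)\le(1+o(1))\ln M/\ln\ln M$.

**Theorem 1.** *Let $D$ be a rooted tree. The LP-relaxation together with (5) and (6) has gap at most*

$$g(n)\le(1+o(1))\frac{\ln n}{\ln\ln n}.$$

*With the $n$ inequalities (5) alone, the gap is at most $g(2b+1)$.*

*Proof.* We prove a statement that holds in any oriented forest. If $x\ge0$ satisfies (3), (5) and (6), then for every $o\in V$ and $c\ge0$,

$$\sum_{j\in U(o)}c_jx_j\le g(n)\,z(c)\,x_o. \tag{8}$$

If $x_o=0$, both sides vanish. Otherwise we may scale $x$ so that $x_o=1$, since all inequalities involved are homogeneous. By Lemma 2, the left-hand side then equals $\mathbb E\,c(S)$. By Lemma 3 and $c\ge0$,

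$$\mathbb E\,c(S)\le\big(1+\lceil\log_\Lambda n\rceil+2\Lambda\,\mathbb E\psi\big)\,z(c).$$

Since $\mathbb E\psi\le1$, this proves (8). Without (6), the same argument gives (8) with $g(2b+1)$ in place of $g(n)$. The theorem follows by taking for $o$ the root. □

### 3.3. Arbitrary orientations

We need a version of the standard elimination ordering for subtrees of a tree.

**Lemma 4.** *Any set of items can be ordered as $v_1,\dots,v_k$ such that each set*

$$N_i=T(v_i)\cap T(\{v_1,\dots,v_{i-1}\})$$

*is either empty, or has the form $T(u)$ and is contained in a single $T(v_j)$ with $j<i$.*

*Proof.* Choose a reference node in each component of the underlying forest. The set $T(v)$ is a subtree whose arcs all point towards $v$. Let $\tau(v)$ be its node nearest to the reference node. Order the items by nondecreasing distance from $\tau(v)$ to the reference node.

If $j<i$ and $T(v_j)$ meets $T(v_i)$, then it contains $\tau(v_i)$. The intersection is connected and closed, so it equals $T(u)$ for some $u$ on the directed path from $\tau(v_i)$ to $v_i$. These intersections are therefore nested, and $N_i$ is the largest of them. □

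**Theorem 2.** *For every oriented forest, the LP-relaxation together with (5) and (6) has gap at most $4g(n)+9$.*

*Proof.* Let $x$ satisfy the inequalities, and let $c\ge0$. For $\theta$ uniform in $(0,1]$, the set $S=\{i\mid x_i\ge\theta\}$ is closed. It contains $i$ with probability $x_i$, so $\mathbb E\,a(S)\le b$.

First consider the set $L$ of items with $d_i\le 3b/4$. Order $S\cap L$ as in Lemma 4. Form an auxiliary rooted tree in which the parent of $v_i$ is the item $v_j$ of that lemma, or a dummy root if $N_i=\emptyset$. Give this edge length $d_{v_i}-a(N_i)$. The lengths sum to $a(T(S\cap L))\le a(S)$.

As in Lemma 3, a tour of this tree splits into at most $1+8a(S)/b$ subwalks of length at most $b/4$. For the items visited by one subwalk, the closure has weight at most $3b/4+b/4$. The first term accounts for the item nearest the dummy root, and every other item adds at most the length of the edge to its parent. Taking expectations,

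$$\sum_{i\in L}c_ix_i\le9z(c).$$

For the other items, let $b/2\le\sigma\le3b/4$. Let $H_\sigma$ be the set of items $h$ with $d_h>\sigma$ whose predecessors $i$ all have $d_i\le\sigma$. A set $T(v)$ meets $H_\sigma$ exactly when $d_v>\sigma$. It cannot contain two members of $H_\sigma$, since their closures would be disjoint and weigh more than $b$ together.

Order $S$ as in Lemma 4. For $h\in H_\sigma\cap S$, take the first $i$ with $h\in T(v_i)$. Different items $h$ give different indices $i$. The set $N_i$ misses $H_\sigma$, so $a(N_i)\le\sigma<d_{v_i}$. Consequently,

$$\int_{b/2}^{3b/4}|H_\sigma\cap S|\,d\sigma\le\sum_i\big(d_{v_i}-a(N_i)\big)=a(S).$$

Taking expectations shows that $x(H_\sigma)\le4$ for some $\sigma$. Every item outside $L$ belongs to $U(h)$ for some $h\in H_\sigma$. By (8), these items contribute at most $4g(n)z(c)$. □

### 3.4. An example

For large weights the conflict inequalities cannot be omitted. Let $R_j=(4k)^{k-j}$ for $j=1,\dots,k$, and let $b=R_1+1$. Take a path $s_1,\dots,s_k$ with weights such that $b-d_{s_j}=R_j$. For $j<k$, give $s_j$ a further successor $v_j$ of weight $R_{j+1}+1$ and value 1. All other values are 0.

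The items $v_j$ and $s_{j+1}$ do not fit together, so the optimum is 1. Now put

$$x_{s_j}=1-\frac{j-1}{2k},\qquad x_{v_j}=\frac12.$$

For $j<k$, the weight used below $s_j$ is at most $R_jx_{s_{j+1}}+2R_{j+1}=R_jx_{s_j}$. Thus $x$ satisfies (2), (3) and (5), and has value $(k-1)/2=(n-1)/4$.

## 4. A lower bound for all compact systems

The next theorem places no restriction on the form of the inequalities, or on the time needed to find them. It can be viewed as a counterpart for trees of the result of Faenza and Sanità [7], with a gap that grows with $n$.

**Theorem 3.** *Fix $0<\delta<1$. For all large $n$ there is a rooted tree instance, with at most $n$ items and $b\le n$, for which every polyhedron $Q\supseteq X$ defined by at most $2^{n^\delta}$ inequalities in the original variables has gap at least*

$$(1-\delta-o(1))\frac{\ln n}{\ln\ln n}.$$

*Proof.* Fix $0<\varepsilon<(1-\delta)/3$, and put

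$$k=\Big\lfloor\frac{(1-\delta-\varepsilon)\ln n}{\ln\ln n}\Big\rfloor,\qquad p=\frac\varepsilon k,\qquad \Theta=\Big\lceil\frac{2k}{\varepsilon^2}\Big\rceil,\qquad R_j=\lceil n^\delta\ln^2n\rceil\,\Theta^{k-j}.$$

Let $b=R_1+1$. Take a path $s_1,\dots,s_k$ with weights such that $b-d_{s_j}=R_j$. Attach to $s_j$ a set $B_j$ of $R_j$ leaves of weight 1. For large $n$ we have $\Theta\le\ln n$, so $R_1=o(n)$ and the instance has the required size.

Let $F$ contain each of these leaves independently with probability $p$. Write $\chi^F$ for its characteristic vector, and $y^j$ for that of $\{s_1,\dots,s_j\}$. Define

$$x^F=(1-2\varepsilon)(y^k+\chi^F)+2p\sum_{j=1}^ky^j.$$

We show that a given valid inequality $\alpha x\le\beta$ is very unlikely to cut off $x^F$.

Let $\Delta_j=\beta-\alpha y^j\ge0$, and let $\alpha^+$ be the positive part of $\alpha$. Any subset of $B_j$ can be added to $y^j$, so $\alpha^+(B_j)\le\Delta_j$. Any set of at most $R_k$ leaves can be added to $y^k$. Hence the $R_k$ largest values of $\alpha^+$ on the leaves sum to at most $\Delta_k$, and each other value is at most $\Delta_k/R_k$.

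Let $Y$ be the sum of these other values over $F$. Then $\alpha(F)\le\Delta_k+Y$, and $\mathbb EY\le\mu$, where $\mu=p\sum_j\Delta_j$. Since $(1-2\varepsilon)+2pk=1$,

$$\beta-\alpha x^F=(1-2\varepsilon)\big(\Delta_k-\alpha(F)\big)+2\mu\ \ge\ 2\mu-Y.$$

If $\Delta_k=0$, then $Y=0$ and the inequality is satisfied. Otherwise we use the Chernoff bound (see [5]): a sum of independent variables in $[0,\gamma]$ with mean at most $\mu$ exceeds $2\mu$ with probability at most $e^{-\mu/(3\gamma)}$. Here $\gamma=\Delta_k/R_k$ and $\mu\ge p\Delta_k$. So $x^F$ is cut off with probability at most $e^{-pR_k/3}$.

The lower-tail Chernoff bound gives

$$\Pr\big[|F\cap B_j|<pR_j/2\big]\le e^{-pR_k/8}.$$

Since $pR_k\ge\varepsilon n^\delta\ln n$, a union bound yields a set $F$ with $x^F\in Q$ and $|F\cap B_j|\ge pR_j/2$ for all $j$.

Give each leaf in $F\cap B_j$ the value $1/|F\cap B_j|$, and all other items the value 0. Then $cx^F=(1-2\varepsilon)k$. A feasible set whose last path item is $s_j$ has at most $R_j$ leaves. It collects at most 1 from $B_j$, and at most $2R_j/(pR_{j-1})\le\varepsilon$ from the earlier sets.

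The gap is therefore at least $(1-2\varepsilon)k/(1+\varepsilon)$. As $\varepsilon$ can be taken arbitrarily small, the theorem follows. □

**Corollary 1.** *Fix $K\ge3$. With $n^K$ inequalities in the original variables, the best gap that can be guaranteed is $(1+o(1))\ln n/\ln\ln n$ for rooted trees with at most $n$ items. For oriented forests it is $\Theta(\log n/\log\log n)$.*

The restriction to the original variables is essential. Since $b\le n$ in Theorem 3, dynamic programming gives these instances an exact extended formulation of polynomial size (see Martin, Rardin and Campbell [12]).

## 5. Sequentially lifted facets

Theorem 3 does not limit arbitrary exponentially large classes, and sequential lifting generates such classes. We now show that they can be far weaker than (5) and (6).

### 5.1. The class of facets

Partition $V$ into sets $I$, $W$ and $O$, such that $I$ is feasible and $I\cup\{i\}$ is feasible for every $i\in W$. Fixing the variables in $I$ to 1 and those in $O$ to 0 leaves an ordinary, full-dimensional knapsack polytope on $W$. A *seed* is a nontrivial facet-defining inequality of this polytope, that is, one other than a bound on a variable.

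In *sequential lifting*, the fixed variables are released one at a time. To release $j$, one maximizes the current left-hand side with $x_j$ at the opposite of its fixed value, keeping the unreleased variables fixed. The order must make each of these problems feasible. A multiple of $x_j$ (for $j\in O$) or of $1-x_j$ (for $j\in I$) is then added, so that an optimal solution satisfies the inequality with equality. The final inequality defines a facet of $\operatorname{conv}(X)$ (see Nemhauser and Wolsey [13]).

This procedure includes the facets that [11] derives from minimal induced covers and $(1,k)$-configurations, under all lifting orders admitted there.

A *$K$-cover* is a set $C$ of at least $K$ incomparable items such that, for every $K$-subset $C'$, the set $T(C')$ is infeasible while $T(C')\setminus\{i\}$ is feasible for each $i\in C'$. Assumption 2 implies $K\ge2$. A *minimal induced cover* is a $K$-cover with $K=|C|$. In [11, Theorem 7], the inequality $x(C)\le K-1$ is lifted to a facet without fixing variables. The predecessors of $C$ come first, followed by the items of $O=V\setminus T(C)$ in topological order.

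**Definition 2.** A *lifted knapsack facet* is an inequality obtained by either of these two procedures.

Call a feasible set *tight* if it satisfies the final inequality with equality. In the first procedure, every optimal solution of a lifting problem is tight, because the terms added later vanish on it.

**Lemma 5.** *For a lifted knapsack facet and $j\in O$, the successors of $j$ belong to $O$ and are lifted after $j$. Some tight set contains $j$ and no item of $O$ that is lifted after $j$.*

*Proof.* In both procedures $V\setminus O$ is closed. In the first, releasing a successor before $j$ would give an infeasible problem, and an optimal solution of the problem for $j$ is the required set.

In the second, the order is topological. Deleting the later items from an optimal solution preserves its feasibility and its value, and gives the required set. □

### 5.2. Oriented trees

**Theorem 4.** *For infinitely many $n$, there is an oriented tree instance with $n$ items on which the LP-relaxation together with all lifted knapsack facets has gap $\Omega(n/\log n)$.*

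*Proof.* Number the nodes of a complete binary tree of height $H$ as $1,\dots,N$ in preorder. Let $\pi(v)$ be the parent of $v$, and put $\rho_v=4^{N-v}$.

Create an item $w_v$ for every node, and an item $p_v$ for every $v\ne1$. The arcs are $(w_{\pi(v)},w_v)$ and $(p_v,w_v)$, so $D$ is an oriented tree. Give $p_v$ the *size* $\rho_{\pi(v)}-\rho_v$, which lies between $\frac34\rho_{\pi(v)}$ and $\rho_{\pi(v)}$. Its weight is $N+1$ times its size. Each $w_v$ has weight 1, and $b=(N+1)\rho_1+N$.

Thus a closed set is feasible exactly when its $p$-items have total size at most $\rho_1$. The $p$-items in $T(w_u)$ have total size $\rho_1-\rho_u$. Any further item $p_y$ in a feasible set containing $w_u$ therefore has $\pi(y)\ge u$. The $p$-items of the two children of $u$ cannot both be present in such a set. In particular, the $w$-items of a feasible set form a path.

Let $\alpha x\le\beta$ be a lifted knapsack facet, with all constants moved to the right.

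*Claim. For each $u$, some tight set contains $w_u$ and contains no successor of $w_u$ with a positive coefficient.*

If $w_u\in O$, this follows from Lemma 5. Deleting a $w$-item never restores feasibility. So a $K$-cover consists of $p$-items, and in the second procedure all $w$-items lie in $O$.

Consider the first procedure. For $w_v\in W$, the restricted polytope is a product with the factor $0\le x_{w_v}\le1$. The seed therefore has coefficient 0 on $w_v$.

For $w_v\in I$, its predecessors are still fixed to 1 when it is released, since none of them could have been released earlier. So $w_v$ can be added to the tight solution of its lifting problem, and validity gives $\alpha(w_v)\le0$.

Now take a solution that is tight for the seed, and add all $w$-items of $W$. This set proves the claim for every $w_u\in I\cup W$.

Next let $v$ be a child of $u$, and put

$$Y_v=\{p_y\mid u\le\pi(y)\le v\}.$$

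Take the set given by the claim. Delete the successors of $w_u$ and the items of $Y_v$, and then add $p_v$ and $w_v$. Each remaining item outside $T(w_v)$ is some $p_y$ with $\pi(y)>v$. These have total size at most $2\rho_v(\frac14+\frac1{16}+\cdots)<\rho_v$. The new set is feasible, so

$$\alpha(p_v)+\alpha(w_v)\le\alpha^+(Y_v). \tag{9}$$

If $p_y\in Y_v$, the preorder numbering places $\pi(y)$ in the subtree of $\pi(v)$. Hence each $p$-item lies in at most $2H$ of the sets $Y_v$.

The $p$-items can be partitioned into three feasible sets: one for each child of the root, and one for all the others. All subsets of these sets are feasible, so $\alpha^+$ sums to at most $3\beta$ over the $p$-items. Also $\alpha(w_1)\le\beta$. Summing (9) gives

$$\alpha(V)\le(6H+1)\beta.$$

The point with all coordinates equal to $1/(6H+1)$ therefore satisfies every lifted knapsack facet. It satisfies (3), and it satisfies (2) because $a(V)\le3b$.

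Give value 1 to the $w$-items of the $2^H$ leaves, and 0 to all other items. The optimum is 1, while the point has value $2^H/(6H+1)$. Since $n=2^{H+2}-3$, the theorem follows. □

This instance also bears on a question raised in [11] about two definitions of a minimal induced cover. The definition above is that of Boyd [4]. Park and Park [14] only require $T(C\setminus\{i\})$ to be feasible.

For siblings $v,v'$ with parent $u$, the pair $\{w_v,w_{v'}\}$ is minimal in the latter sense but not in the former. Lifting $w_u$ into its cover inequality, with no variables fixed, gives $x_{w_v}+x_{w_{v'}}\le x_{w_u}$. These inequalities reduce the LP-value of the above objective to 1. The choice of definition can thus change the bound by a factor $\Omega(n/\log n)$.

### 5.3. Rooted trees

**Theorem 5.** *For infinitely many $n$, there is a rooted tree instance with $n$ items on which the LP-relaxation together with all lifted knapsack facets has gap $\Omega(n^{1/9})$.*

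*Proof.* A *block* below an item $u$ has four branches. Branch $i$ consists of a child $e_i$ of $u$, three children $t_{i1},t_{i2},t_{i3}$ of $e_i$, and one child $w_{ij}$ of each $t_{ij}$.

Put a block of level 0 below a root of weight 1. For $k<H-1$, put a block of level $k+1$ below each $w$-item of level $k$. Then $n\le3\cdot12^H$.

Let $R_k=8^{2H-k}$ and $b=R_0+1$. At level $k$ the weights are

$$a(t_{ij})=3^k,\qquad a(e_i)=\frac{R_k-3^k+1}{2},\qquad a(w_{ij})=R_k-R_{k+1}-a(e_i)-a(t_{ij}).$$

Thus $b-d_u=R_k$ for the item $u$ above a block of level $k$.

A closed set is feasible exactly when, in every block, it contains either

- at most two $e$-items and nothing else, or
- items of a single branch, including at most one $w$-item.

Indeed, each of the following exceeds $R_k$: three $e$-items, two $e$-items with a $t$-item, and two $w$-items with their predecessors in the block.

Conversely, a nonempty set of the stated form follows a single chain of blocks. The $t$-items off its path at levels less than $k$ weigh at most $3^k-1$ in total. If the chain ends in a block of level $k$ without a $w$-item, that block uses at most $2a(e_i)=R_k-3^k+1$. If it ends at a leaf, we use $3^H-1\le R_H$.

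We next describe $\operatorname{conv}(X)$, writing item names for their variables. Let $\sigma_i$ stand for any of the four expressions $t_{i1}$, $t_{i2}$, $t_{i3}$ and $\sum_jw_{ij}$. The description consists of the bounds on the root and, for each block and all choices of the $\sigma_i$,

$$0\le w_{ij}\le t_{ij},\qquad \sigma_i\le e_i, \tag{10}$$
$$e_i+\sum_{i'\ne i}\sigma_{i'}\le u,\qquad \sum_i(e_i+\sigma_i)\le2u. \tag{11}$$

Validity follows from the two forms above. For completeness, scale a block so that $u=1$, and let $s_i$ be the largest of the four values of $\sigma_i$.

With probability $s_i$, use branch $i$ alone. Take $e_i$, choose at most one $w$-item with probabilities $w_{ij}/s_i$, and add $t$-items so that they have probabilities $t_{ij}/s_i$.

The remaining probability is $\eta=1-\sum_is_i$. By (10) and (11), the numbers $e_i-s_i$ lie in $[0,\eta]$ and sum to at most $2\eta$. They can therefore be realized by sets of at most two $e$-items. Repeating this construction below each selected $w$-item proves the description.

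Since $\operatorname{conv}(X)$ is full-dimensional, every facet occurs in this list, up to scaling. Call an inequality of (11) *mixed* if at least two of the $\sigma_i$ in it are sums of $w$-variables. We claim that no mixed inequality is a lifted knapsack facet.

Suppose one is, and let $i$ be one of two such branches. A feasible set that contains a $t$-item but no $w$-item of branch $i$ has slack 1. If all three $t$-items of the branch were in $O$, Lemma 5 applied to the first one lifted would give a tight set of this kind. So both branches have a $t$-item outside $O$.

In the first procedure, $I$ then contains both $e$-items and stays feasible when a $t$-item is added. This is impossible. In the second, choose a $K$-subset $C'$ whose closure contains both $t$-items. Deleting any member of $C'$ from $T(C')$ leaves both $e$-items and at least one $t$-item. This contradicts the definition of a $K$-cover, and proves the claim.

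Set the root variable to $\frac12$. In every block, put $e_i=u/3$ and $t_{ij}=w_{ij}=u/9$. This point satisfies (10). For an inequality of (11) that is not mixed, the left-hand side is at most $8u/9$ or $2u$, respectively. The weight of the point is at most

$$\frac12\Big(1+\sum_{k=0}^{H-1}(4/3)^{k+1}R_k\Big)\le\frac12\Big(1+\frac85R_0\Big)\le b.$$

With value 1 on the leaves and 0 elsewhere, the optimum is 1. The point has value $\frac12(4/3)^H$, and $\ln(4/3)/\ln12>1/9$. □

### 5.4. Lifting predecessors first

The experiments in [11] use *PFRS-orders*. These lift the predecessors of the cover first, in reverse topological order, and then the remaining items in topological order. For these orders the bound on rooted trees is nearly linear.

**Theorem 6.** *For infinitely many $n$, there is a rooted tree instance with $n$ items and $b=n$ on which the LP-relaxation, together with all minimal induced cover inequalities lifted in PFRS-orders, has gap $\Omega(n/\log^2n)$.*

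*Proof.* Take a complete binary tree of large height $H$ with root $o$, and put $k=H^2+2H$. The root has weight $n-k$ and value 0. All other items have weight 1 and value 1, so the optimum is $k$.

For a minimal induced cover $C$, the tree $T(C)$ has exactly $k+1$ arcs. By [11, Theorem 4], the lifting coefficient of a predecessor is the decrease in the number of components when it is added to $C$ and the predecessors lifted before it. Here this is its number of children in $T(C)$ minus one. After rearranging, the inequality at that stage reads

$$\sum_{(i,j)\text{ an arc of }T(C)}(x_i-x_j)\ge x_o. \tag{12}$$

Let $v\notin T(C)$. The set $T(C)\setminus T(v)$ has at least $k+1-H$ items and consists of at most $H$ subtrees. One of these has at least $H+1$ items. Delete it from $T(C)$ and add $T(v)$. The result is feasible and satisfies (12) with equality. By induction, every remaining item receives lifting coefficient 0, so (12) is the final inequality.

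Put $x_v=\frac12-\frac{\operatorname{depth}(v)}{4H}$. This point satisfies (2) and (3). It satisfies (12) because $(k+1)/(4H)\ge\frac12$. Its value is at least $(n-1)/4$. □

On this instance, the single capacity inequality of the root reduces the LP-value to at most $k+\frac12$.

## 6. Concluding remarks

On trees, lifted knapsack facets can leave almost the entire worst-case gap, even when all of them are added. The inequalities (5) and (6) require no lifting, and attain the best order of guarantee available to a compact system in the original variables. We mention some directions for further research.

Firstly, our results are worst-case statements, and we have not tested (5) and (6) computationally. Nor do we claim that they define facets. Next, we do not know the correct exponent in Theorem 5, or whether the factor 4 in Theorem 2 can be removed. Thirdly, Theorems 4 and 5 do not cover the clique inequalities of [3] or covers in the sense of [14], whose worst-case strength under arbitrary lifting orders remains to be determined. Finally, it would be interesting to know whether polynomially many inequalities give a polylogarithmic gap on precedence graphs of bounded treewidth.
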